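# Self-Preserving Competition in Partially Observable Stochastic Games: A Short Proof, and the Case of a Single Opponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Allen (2015) states that self-preserving competition between two teams in a partially observable stochastic game is NEXP^NP-complete, whatever the sizes of the teams. We work in his model, with deterministic policies, explicit tables, and a horizon equal to the input size, and we write numbers as binary fractions. We give a short proof of completeness when the team sizes are part of the input, and for all fixed sizes in which the second team has at least two agents. The reduction uses one round of questions, four tests, and rewards of 0 and 1. When the second team is a single agent, we show that the problem is instead NEXP-complete. The original statement therefore holds in that remaining case if and only if NEXP = NEXP^NP.

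## Introduction

Partially observable stochastic games (POSGs) model agents who act on private, noisy information and whose interests may differ. Over short horizons, planning for one such agent is PSPACE-complete (Papadimitriou and Tsitsiklis 1987), and planning for two who cooperate is NEXP-complete (Bernstein, Zilberstein, and Immerman 2000; Bernstein et al. 2002). Competition adds a further quantifier. Goldsmith and Mundhenk (2008) showed that it is NEXP^NP-complete to decide whether one team can secure positive expected reward against every reply of another, when both teams have at least two members.

Allen (2015) considers opponents who are *self-preserving*, meaning that they use only replies that give them positive expected reward too. His main theorem states that this problem is NEXP^NP-complete for teams of all sizes. His argument reduces from a two-level tiling problem, using a game with two rounds of questions, echoed locations, and a large penalty.

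We give a simpler argument, based on one observation: the first team need not prove anything. It can just name a string. The second team must then display a rejecting computation on that string, and it loses if the display contains any error. Completeness follows directly from the quantifier form of NEXP^NP.

This proves Allen's theorem as a statement about the general problem, in which the teams are part of the input. It also proves it for every fixed pair of sizes in which the second team has at least two members. **We do not prove NEXP^NP-hardness when the second team has one member, and we show that this part of his statement is false unless NEXP = NEXP^NP.** The problem in that case is NEXP-complete, so the complexity is determined for all team sizes.

## Basic Definitions

### Partially Observable Stochastic Games

**Definition 1.** A *POSG* $\mathcal G$ has agents $1,\dots,n$, a finite state set $S$ with a start state, and finite sets $A_i$ of actions and $\Omega_i$ of observations for each agent $i$. When the agents take joint action $a$ in state $s$:

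- the state becomes $s'$ with probability $P(s'\mid s,a)$;
- a joint observation $o$ is drawn with probability $O(o\mid s,a,s')$, and agent $i$ sees only $o_i$;
- agent $i$ earns $R_i(s,a,s')$.

The functions $P$, $O$, and $R_i$ are given as tables of fractions written in binary, and $|\mathcal G|$ is the length of the whole description. The game runs for $T=|\mathcal G|$ steps, numbered from 0. A *policy* for agent $i$ is a function from its own observation histories to $A_i$. Given a policy for every agent, $EV_i$ is the expected total reward of agent $i$.

This is Allen's model, with the usual finite encoding of its numbers. His formula for $EV_i$ omits the reward of step 0, and our proofs work under either convention.

Team one consists of the first $k\ge1$ agents, and team two of the other $\ell=n-k\ge1$. We write $\sigma$ and $\tau$ for tuples of policies of the two teams. Let $\mathrm{Pos}_1(\sigma,\tau)$ mean that every member of team one has $EV_i>0$, and define $\mathrm{Pos}_2$ likewise for team two.

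**Definition 2.** The *self-preserving competitive question* asks whether

$$\exists\sigma\;\Big(\big[\exists\tau\ \mathrm{Pos}_1(\sigma,\tau)\big]\ \wedge\ \big[\forall\tau'\ \big(\mathrm{Pos}_2(\sigma,\tau')\to \mathrm{Pos}_1(\sigma,\tau')\big)\big]\Big).\tag{1}$$

This is Equation 3 of (Allen 2015), with its final $\Pi$ read as $\Pi'$, as the accompanying text requires. Throughout, "exponential" means $2^{\mathrm{poly}}$, and reductions are polynomial-time many-one.

### Computation Tables

The only result we import is the standard quantifier form of NEXP^NP (Haase 2014, Lemma 1; Lück 2016, Lemma 7).

**Fact 1.** A language $L$ is in NEXP^NP if and only if there are a polynomial $p$ and a predicate $B$, decidable deterministically in time exponential in $|x|$, such that

$$x\in L\iff \exists y\,\forall z\ B(x,y,z),$$

where $y$ and $z$ range over bit strings of length $2^{p(|x|)}$.

Given $x$, we can construct in polynomial time a deterministic Turing machine $M$ and a number $N=2^m$ as follows. The machine has one circular tape of $N$ cells. Initially cell $j$ holds a pair of bits $(y_j,z_j)$, and the head is on cell 0. The machine keeps $x$ in its finite control, marks off the first $2^{p(|x|)}$ cells, and evaluates $B$ on those prefixes of $y$ and $z$, using extra tracks as workspace. Once it halts, its configuration stays fixed. We choose $m\geq2$, polynomial in $|x|$, so that $N$ exceeds the time and space that this takes. Then

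$$x\in L\iff\exists y\in\{0,1\}^N\ \forall z\in\{0,1\}^N:\ M\text{ accepts }(y,z).\tag{2}$$

Let $\Gamma$ be the set of possible cell contents: a tape symbol, together with the machine's state if the head is there. Its size is polynomial in $|x|$. Write $c_j(b,b')\in\Gamma$ for the initial contents of cell $j$ when it holds the bits $(b,b')$. This depends on $j$ only through whether $j=0$.

The next contents of a cell are a function $\delta:\Gamma^3\to\Gamma$ of the current contents of that cell and its two neighbors. (On triples that cannot occur, $\delta$ is arbitrary.) The *computation table* of $M$ on $(y,z)$ is thus the unique $N\times N$ array with

$$W(0,j)=c_j(y_j,z_j),\qquad W(t+1,j)=\delta\big(W(t,j-1),\,W(t,j),\,W(t,j+1)\big),\tag{3}$$

where columns are indexed modulo $N$. The machine accepts exactly when some entry contains the accepting state.

## Known Results and Proof Techniques

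### Cooperative POSGs

Bernstein, Zilberstein, and Immerman (2000) show each of two agents a random grid position, one bit at a time, while finite automata record how the positions are related. The agents answer with tiles, which are checked against each other. We use this device unchanged. Unlike the later construction of Bernstein et al. (2002), it does not ask agents to echo their positions.

Two other ingredients are classical. Local checking of a computation table goes back to Cook (1971). Asking one party for a whole constraint and another for one of its variables is a standard method in two-prover proofs (Fortnow, Rompel, and Sipser 1994).

For a single agent with several reward criteria, Brice et al. (2026) guess a policy depth first while storing only payoff vectors of polynomial length. Lemma 3 applies their technique to a lone opponent.

### Competitive POSGs

Goldsmith and Mundhenk (2008) study the *all-out* question, $\exists\sigma\,\forall\tau\ \mathrm{Pos}_1(\sigma,\tau)$. They reduce from $\Sigma_2$ tiling, which asks for a valid tiling whose bottom row is not the top row of any valid tiling. Each team presents a tiling, and so each needs two members who can be checked against one another. Li, Zanuttini, and Ventos (2025) classify the corresponding max-min question for game trees and for two compact game formalisms.

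Allen (2015) uses the same tiling problem with one agent per team, and checks the two opponents against each other. There is a gap here. Passing every comparison in a round forces both agents to describe the *same* tiling, whereas $\Sigma_2$ tiling must allow the opponent to present a different one. Lemma 3 shows that no reduction to one-against-one games can succeed unless NEXP = NEXP^NP.

## New Results

**Theorem 1.** For POSGs as in Definition 1, the self-preserving competitive question is:

**(a)** NEXP^NP-complete when the team sizes are part of the input, and for every fixed $k\ge1$ and $\ell\ge2$;

**(b)** NEXP-complete for every fixed $k\ge1$ when $\ell=1$.

Consequently, it is NEXP^NP-complete for all fixed team sizes if and only if NEXP = NEXP^NP.

Lemmas 1 and 2 prove part (a), and Lemmas 3 and 4 prove part (b). The last assertion follows because an NEXP-complete problem is NEXP^NP-complete exactly when the two classes coincide.

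### Upper Bounds

**Lemma 1.** The self-preserving competitive question is in NEXP^NP, even when the team sizes are part of the input.

*Proof.* A policy is a table of exponential size. Call a sequence of at most $T$ successive states and joint observations a *play*. There are exponentially many plays. Given all the policies, the probability of a play is a product of at most $2T$ table entries, so each $EV_i$ can be computed exactly in exponential time by summing over plays. Condition (1) therefore has the form $\exists(\sigma,\tau)\,\forall\tau'$, followed by an exponential-time test. Fact 1 applies. □

### Lower Bounds and Completeness

**Lemma 2.** For every fixed $k\ge1$ and $\ell\ge2$, the self-preserving competitive question is NEXP^NP-hard.

*Proof.* It suffices to take $k=1$ and $\ell=2$, since we can add agents who have one action, one observation, and the rewards of their teammates. Let $L\in$ NEXP^NP. Given $x$, construct $M$ and $N=2^m$ as in (2).

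**The game.** Four numbers $t,j,t',j'$ are drawn independently and uniformly from $\{0,\dots,N-1\}$.

- Agent 1, on team one, is shown $j$ and answers with a bit $b$.
- Agent 2, on team two, is shown $(t,j)$ and answers with a symbol $w\in\Gamma$.
- Agent 3, on team two, is shown $(t',j')$ and answers with a triple $u=(u_{-1},u_0,u_1)\in\Gamma^3$.

The answers undergo four tests:

1. If $t=t'$ and $j\equiv j'+d \pmod N$ with $d\in\{-1,0,1\}$, then $w=u_d$.
2. If $t=t'+1$ and $j=j'$, then $w=\delta(u)$.
3. If $t=0$, then $w\in\{c_j(b,0),\,c_j(b,1)\}$.
4. The symbol $w$ does not contain the accepting state.

If some test fails, agent 1 earns 1 and the others earn 0. Otherwise agent 1 earns 0 and the others earn 1.

**Its size.** The numbers are drawn over steps $0,\dots,m-1$, one bit of each per step, least significant bit first. Each agent observes only the new bits of its own numbers. During these steps, actions are ignored and rewards are 0. The state stores the step count, the four newest bits, and the progress of the seven comparisons

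$$t=t',\qquad t=t'+1,\qquad t=0,\qquad j=0,\qquad j\equiv j'+d\quad(d=-1,0,1).$$

Each comparison needs only a mismatch flag and at most one carry or borrow bit, so there are $O(m)$ states. The actions at step $m$ are the answers, and the outcome of the tests depends only on them and the state. The game then enters an absorbing state with no further reward. There are more than $m$ states, so $T>m$ and step $m$ is played. All tables can be written in time polynomial in $|x|$.

**Its policies.** At step $m$, an agent's history consists exactly of the numbers it was shown. The three policies therefore amount to an arbitrary string $y\in\{0,1\}^N$, an arbitrary array $W$ of symbols, and an arbitrary array $U$ of triples. The answers are $b=y_j$, $w=W(t,j)$, and $u=U(t',j')$.

**Claim 1.** Fix $y$. Some pair $(W,U)$ passes all tests on every draw if and only if $M$ rejects $(y,z)$ for some $z$.

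Indeed, test 1 passes on every draw exactly when

$$U(t,j)=\big(W(t,j-1),\,W(t,j),\,W(t,j+1)\big)\quad\text{for all }t,j.$$

Given this, tests 2 and 3 pass on every draw exactly when $W$ satisfies (3) for some $z$, that is, when $W$ is the computation table on some $(y,z)$. Test 4 then says that this computation does not accept. This proves the claim.

**Correctness.** Let $f$ be the probability that some test fails. Then $EV_1=f$ and $EV_2=EV_3=1-f$. The implication $\mathrm{Pos}_2\to\mathrm{Pos}_1$ is true when $f>0$ and false when $f=0$. So the second conjunct of (1) says that $f>0$ for every $(W,U)$, which also implies the first conjunct.

Every draw has positive probability. By Claim 1, condition (1) thus holds exactly when there is a $y$ such that $M$ accepts $(y,z)$ for all $z$. By (2), this means $x\in L$. □

This completes the proof of Theorem 1(a).

### A Single Opponent

When team two is one agent, the universal quantifier in (1) can be eliminated. That agent has doubly exponentially many policies, but they produce only exponentially many value vectors, and we can list them all.

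**Lemma 3.** When $\ell=1$, the self-preserving competitive question is in NEXP.

*Proof.* Guess $\sigma$. We will compute, in deterministic exponential time, the set $V$ of all vectors $(EV_1,\dots,EV_n)$ that arise as the policy $\tau$ of agent $n$ varies. Both conjuncts of (1) can then be checked by inspecting $V$.

Let $h$ be an observation history of agent $n$, of length $t<T$. Consider the plays that end with step $t$ and in which that agent's first $t$ observations are $h$. Let $r(h)$ be the sum, over these plays, of the play's probability times the vector of rewards at step $t$. Then

$$(EV_1,\dots,EV_n)=\sum_h r(h).$$

Moreover, $r(h)$ depends on $\tau$ only through its actions at $h$ and at the prefixes of $h$.

Consider the following nondeterministic procedure, which has read-only access to the table $\sigma$. It traverses the tree of histories $h$ depth first. On first reaching $h$, it guesses $\tau(h)$, computes $r(h)$ by enumerating plays one at a time, and adds $r(h)$ to a running total. It retains guessed actions only along the path from the root to the current node. Each history receives exactly one guess, so the runs correspond to the policies $\tau$, and the possible final totals form exactly $V$.

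The procedure needs only polynomial workspace. A path, a play, and a position in the table $\sigma$ each take polynomially many bits. For the arithmetic, let $D\le2^{|\mathcal G|}$ be the product of all denominators in the tables of $\mathcal G$. Each term being summed is a product of at most $2T$ probabilities and one reward. It is therefore an integer multiple of $D^{-(2T+1)}$, of absolute value at most $2^{|\mathcal G|}$. A sum of exponentially many such terms takes polynomially many bits.

With $\sigma$ fixed, the procedure thus has only exponentially many configurations. A deterministic search of its configuration graph finds all reachable final totals in exponential time. □

The matching lower bound is essentially that of Bernstein, Zilberstein, and Immerman (2000). It also follows from the game above.

**Lemma 4.** For every fixed $k\ge1$, with $\ell=1$, the self-preserving competitive question is NEXP-hard.

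*Proof.* As before, we may take $k=1$. For $L\in$ NEXP, construct $M$ so that it ignores $y$, and so that $x\in L$ exactly when $M$ rejects for some $z$. In the game of Lemma 2, delete agent 1, fix $b=0$, and place the two remaining agents on opposite teams. Give both of them reward 1 if all tests pass, and $-N^4$ otherwise. This number takes $O(m)$ bits.

The failure probability $f$ is either 0 or at least $N^{-4}$. So the common value $1-f-N^4f$ is positive exactly when $f=0$. Since the teams have the same value, the second conjunct of (1) always holds. By Claim 1, the first can be satisfied exactly when $x\in L$. □

## Conclusions and Future Work

In the model of Definition 1, the complexity of self-preserving competition is determined by the size of the second team. Two opponents can be checked against each other, and this gives NEXP^NP-completeness even when the first team is a single agent. Against one opponent, the problem is NEXP-complete. Extending NEXP^NP-hardness to that case would give NEXP = NEXP^NP, and hence NEXP = co-NEXP. An unconditional refutation would prove P ≠ NP, since P = NP implies the same collapse.

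The proofs also apply to all-out competition. The two questions have the same answer in the game of Lemma 2, and Lemmas 1 and 3 carry over with only the final test changed. So the all-out question is NEXP^NP-complete for one agent against two or more, a case that Allen (2015) records as open, and it lies in NEXP against a single opponent.

Our arguments rely on deterministic policies, and Lemma 3 also relies on values having polynomially many bits. Randomized policies and more succinct encodings of numbers would need separate treatment.

## References

Allen, M. 2015. Complexity of self-preserving, team-based competition in partially observable stochastic games. In *Sequential Decision Making for Intelligent Agents: Papers from the AAAI 2015 Fall Symposium*.

Bernstein, D. S.; Givan, R.; Immerman, N.; and Zilberstein, S. 2002. The complexity of decentralized control of Markov decision processes. *Mathematics of Operations Research* 27(4):819–840.

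Bernstein, D. S.; Zilberstein, S.; and Immerman, N. 2000. The complexity of decentralized control of Markov decision processes. In *Proceedings of the Sixteenth Conference on Uncertainty in Artificial Intelligence*. arXiv:1301.3836.

Brice, L.; Cano, F.; Chatterjee, K.; Henzinger, T. A.; and Muroya, S. 2026. Multi-environment POMDPs with finite-horizon objectives. arXiv:2605.07537.

Cook, S. A. 1971. The complexity of theorem-proving procedures. In *Proceedings of the Third Annual ACM Symposium on Theory of Computing*, 151–158.

Fortnow, L.; Rompel, J.; and Sipser, M. 1994. On the power of multi-prover interactive protocols. *Theoretical Computer Science* 134(2):545–557.

Goldsmith, J., and Mundhenk, M. 2008. Competition adds complexity. In *Advances in Neural Information Processing Systems 20*, 561–568.

Haase, C. 2014. Subclasses of Presburger arithmetic and the weak EXP hierarchy. In *Proceedings of CSL-LICS 2014*. arXiv:1401.5266.

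Li, J.; Zanuttini, B.; and Ventos, V. 2025. The complexity of pure maxmin strategies in two-player extensive-form games. *Journal of Artificial Intelligence Research* 82:241–284.

Lück, M. 2016. Complete problems of propositional logic for the exponential hierarchy. arXiv:1602.03050.

Papadimitriou, C. H., and Tsitsiklis, J. 1987. The complexity of Markov decision processes. *Mathematics of Operations Research* 12(3):441–450.
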